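\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\brac}[1]{\langle#1\rangle}

\title{Rigorous Asymptotics for First-Order Algorithms\\ Through Integration by Parts at Fixed History}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical Mean Field Theory (DMFT) replaces an iteration driven by a large random matrix with a scalar process that has memory. Dandi, Gamarnik, Pernice and Zdeborov\'a proved that this is asymptotically exact for General First Order Methods with an i.i.d.\ subgaussian matrix and Lipschitz nonlinearities. Their proof bounds derivatives of all orders of the iterates with respect to the matrix. We give a short proof of their theorem, under the same assumptions, that uses no such derivatives. Once a little Gaussian noise is added to each matrix-vector product, the trajectory has an explicit density, and one can integrate by parts in a matrix entry while holding the trajectory fixed. The resulting identity is Stein's equation for the fields, with the DMFT memory term already in it.
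\end{abstract}

\noindent\textbf{Keywords:} Dynamical Mean Field Theory, Universality, Stein's Method.

\section{Introduction}

Many algorithms in high-dimensional statistics multiply repeatedly by one random matrix $X$ and by its transpose, applying a coordinate-wise map between multiplications. Dynamical Mean Field Theory (DMFT), which comes from the study of spin glasses \cite{SZ82}, predicts the limiting law of a coordinate of such an algorithm. Each product should behave like a Gaussian variable plus a linear combination of earlier iterates. The obstacle to a proof is that the vector being multiplied depends on $X$.

For Gaussian $X$, this dependence can be handled by conditioning \cite{Bol14,BM11,CMW20,GTM24} or by an explicit coupling \cite{Ree25}. For other entry distributions there are two main approaches. The first expands polynomial iterations in trees or diagrams \cite{BLM15,WZF24,GJKP26}. The second estimates derivatives of the iterates with respect to the entries of $X$. In \cite{CL21,Han24,DK26} these estimates are used to compare $X$ with a Gaussian matrix, for which the limit must be identified separately. Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ26} use them to justify the dynamical cavity method, and so reach the DMFT equations directly. Their argument rests on moment bounds for mixed derivatives of every order, whose size depends on the connectivity of an associated graph.

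This paper proves the main theorem of \cite{DGPZ26} without estimating any derivative of the iteration with respect to $X$. We add small noise to each product and regard the matrix and the trajectory as separate variables. A matrix entry then acts on the trajectory only through a Gaussian likelihood, and a second-order Taylor expansion of that likelihood is the only expansion in the proof. There are no diagrams, no separate Gaussian case, no reduction to Approximate Message Passing and no non-degeneracy conditions. The only input from random matrix theory is the standard bound on $\norm{X}_\op$. Like \cite{DGPZ26}, we work at a fixed time horizon with subgaussian entries; see \cite{Han24} for rates and \cite{DK26} for heavier tails.

Several ingredients have precedents. Path densities underlie the work of Ben Arous and Guionnet on Langevin dynamics with Gaussian disorder \cite{BG95,BG97}, and \cite{BDG06} represents the response as a correlation with the driving noise. The work closest to ours in method is that of Dembo, Lubetzky and Zeitouni \cite{DLZ21}, who apply Lindeberg's argument to a Girsanov density in order to transfer a Gaussian large deviation bound; see also \cite{AH26}. Their dynamics does not use the transpose, so the rows of the matrix decouple given the path. Stein's method was applied to local fields in \cite{Cha10} and to the TAP iteration in \cite{GSS23}, and approximate integration by parts is a familiar tool for universality \cite{CH06}. We also borrow the orthogonalization of iterates from \cite{Bol14}, and the removal of a perturbation by Lipschitz stability from \cite{BMN20,CL21}. Our contribution is the observation that integration by parts at fixed history yields Gaussianity, the memory term and universality in a single computation.

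\subsection{Gradient Descent Example}

Let the rows of $X\in\R^{N\times d}$ be covariates, and let the labels be $q(b^*_i,w^1_i)$, where $\bm b^*=X\bm\theta$ for a signal $\bm\theta$ and $\bm w^1$ is noise. Gradient Descent with step size $\eta$ on the risk $\sum_i\ell((X\bm v)_i,q(b_i^*,w_i^1))$ computes
\[
\bm b^t=X\bm v^{t-1},\qquad \bm u^t=\partial_1\ell(\bm b^t,q(\bm b^*,\bm w^1)),\qquad \bm h^t=X^\top\bm u^t,\qquad \bm v^t=\bm v^0-\eta\sum_{s\le t}\bm h^s .
\]
Here and below, scalar functions act on vectors coordinate by coordinate. Risks and overlaps are averages over the coordinates of these vectors, so the objects to describe are their joint empirical measures.

\subsection{General First Order Methods}

Allowing arbitrary nonlinearities gives the General First Order Methods (GFOM) of \cite{CMW20}. We use the formulation of \cite{DGPZ26}.

\begin{definition}\label{def:gfom}
Given $X\in\R^{N\times d}$, vectors $\bm\theta,\bm v^0,\tilde{\bm w}^t\in\R^d$ and $\bm w^t\in\R^N$, and functions $F_t,G_t:\R^{2t+1}\to\R$, the \emph{GFOM orbit} consists of $\bm b^*=X\bm\theta$ and, for $t\ge1$,
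\begin{align*}
\bm b^t&=X\bm v^{t-1}, & \bm u^t&=F_t(\bm b^*,\bm b^1,\dots,\bm b^t;\bm w^1,\dots,\bm w^t),\\
\bm h^t&=X^\top\bm u^t, & \bm v^t&=G_t(\bm h^1,\dots,\bm h^t;\bm v^0,\tilde{\bm w}^1,\dots,\tilde{\bm w}^t).
\end{align*}
Its empirical measures up to time $T$ are
\[
\nu_{T,N}=\frac1d\sum_{j=1}^d\delta_{(\theta_j,\{h^t_j\}_{t=1}^T,\{v^t_j\}_{t=0}^T)},\qquad
\mu_{T,N}=\frac1N\sum_{i=1}^N\delta_{(b^*_i,\{b^t_i\}_{t=1}^T,\{u^t_i\}_{t=1}^T)}.
\]
\end{definition}

\subsection{DMFT Equations}

Fix $\alpha=d/N>0$ and a law $\nu_0$ on $\R^2$. Take $(\theta,v^0)\sim\nu_0$, standard Gaussians $w^t,\tilde w^t$, and centered Gaussian vectors $(z^0,\dots,z^T)$ and $(g^1,\dots,g^T)$, all independent. With $b^*=z^0$ and $v^{-1}=\theta$, the DMFT equations are
\begin{equation}\label{eq:dmft}
\begin{aligned}
b^t&=z^t+\alpha\sum_{s=1}^{t-1}\E[\partial_{g^s}v^{t-1}]\,u^s, &\qquad u^t&=F_t(b^*,b^1,\dots,b^t;w^1,\dots,w^t),\\
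h^t&=g^t+\sum_{s=0}^{t}\E[\partial_{z^s}u^t]\,v^{s-1}, & v^t&=G_t(h^1,\dots,h^t;v^0,\tilde w^1,\dots,\tilde w^t),
\end{aligned}
\end{equation}
together with
\begin{equation}\label{eq:dmft-cov}
\E[z^sz^t]=\alpha\,\E[v^{s-1}v^{t-1}],\qquad \E[g^sg^t]=\E[u^su^t].
\end{equation}
Derivatives are taken through the recursion, with its deterministic coefficients held fixed. When $F_t,G_t$ are Lipschitz and $C^1$, the equations determine $b^*,b^1,u^1,h^1,v^1,b^2,\dots$ in this order. We write $\nu_T$ for the law of $(\theta,\{h^t\}_{t=1}^T,\{v^t\}_{t=0}^T)$ and $\mu_T$ for the law of $(b^*,\{b^t\}_{t=1}^T,\{u^t\}_{t=1}^T)$.

\begin{remark}
In \cite{DGPZ26} the derivatives $\partial_{z^0},\partial_{z^s},\partial_{g^s}$ are written $\partial_{b^*},\partial_{b^s},\partial_{h^s}$. The right-hand sides of \eqref{eq:dmft-cov} are written there with the symbol $\mathsf{Cov}$, which stands for uncentered second moments, as in the proofs of that paper.
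\end{remark}

\subsection{Main Result}

The constants $\sigma,L$, the law $\nu_0$ and the functions $F_t,G_t$ do not depend on $N$.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The $X_{ij}$ are i.i.d.\ and $\sigma/\sqrt N$-subgaussian, with $\E X_{ij}=0$ and $\E X_{ij}^2=1/N$.
\item The pairs $(\theta_j,v_j^0)$ are i.i.d.\ with $\sigma$-subgaussian law $\nu_0$, and are independent of $X$.
\item Every $F_t$ and $G_t$ is $L$-Lipschitz.
\item All entries of the $\bm w^t$ and $\tilde{\bm w}^t$ are i.i.d.\ $N(0,1)$, independent of $(X,\bm\theta,\bm v^0)$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 1.3]{DGPZ26}}]\label{thm:main}
Assume (A1)--(A4). For every $T\ge0$ and all Lipschitz $\phi:\R^{2T+2}\to\R$ and $\psi:\R^{2T+1}\to\R$,
\[
\int\phi\,d\nu_{T,N}\to\int\phi\,d\nu_T,\qquad \int\psi\,d\mu_{T,N}\to\int\psi\,d\mu_T
\]
in probability, as $N,d\to\infty$ with $d/N=\alpha$.
\end{theorem}

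\begin{remark}
When $F_t,G_t$ are only Lipschitz, $\nu_T$ and $\mu_T$ are defined as in \cite{DGPZ26}: mollify $F_t,G_t$, solve \eqref{eq:dmft}--\eqref{eq:dmft-cov}, and take the weak limit as the mollifier shrinks. Lemma~\ref{lem:continuity} proves that this limit exists and is the same for every mollifier. The coordinate-wise form of the theorem \cite[Theorem 2.2]{DGPZ26} also follows; see Remark~\ref{rem:entrywise}.
\end{remark}

\subsection{Notation}

Vectors of length $N$ or $d$ are bold, and their scalar counterparts are not. For either length we put $\brac{\bm a,\bm a'}=\frac1N\sum_ia_ia_i'$ and $\norm{\bm a}=\brac{\bm a,\bm a}^{1/2}$. Rows $i\in[N]$ and columns $j\in[d]$ are called \emph{sites}, and they form the two \emph{sides}. The number of sites on the side under discussion is $n$. A \emph{test function} is a continuous $\phi$ with $|\phi(x)|\le C(1+|x|^2)$ for some $C$. Constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $N$ or on the sites.

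\section{Proof Approach: Integration by Parts at Fixed History}

We first reduce Theorem~\ref{thm:main} to a statement about a noisy iteration. We then explain how the noise produces the DMFT equations and state the one estimate that is needed. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Noisy Approximation}

To treat both sides at once, list the inputs and outputs of the matrix-vector products in order:
\[
(\bm x^k,\bm y^k)_{k=1}^K=(\bm\theta,\bm b^*),\ (\bm v^0,\bm b^1),\ (\bm u^1,\bm h^1),\ (\bm v^1,\bm b^2),\ \dots,\ (\bm u^T,\bm h^T),\ (\bm v^T,\bm b^{T+1}),
\]
where $K=2T+2$. Step $k$ is a \emph{row step} if it multiplies by $X_k=X$, and a \emph{column step} if it multiplies by $X_k=X^\top$. Put $\alpha_k=\alpha$ in the first case and $\alpha_k=1$ in the second, so that $\bm x^k$ has length $\alpha_kN$. Let $P_k$ be the set of earlier steps of the same type as $k$, and $Q_k$ the set of earlier steps of the other type. The external data of a site is denoted by $\omega$. It is $(w_i^t)_{t\le T}$ at row $i$ and $(\theta_j,v_j^0,(\tilde w_j^t)_{t\le T})$ at column $j$.

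With suitable Lipschitz functions $f=(f_k)$, Definition~\ref{def:gfom} is the case $\eps=0$ of
\begin{equation}\label{eq:orbit}
\bm x^k=f_k\big((\bm y^l)_{l\in Q_k};\bm\omega\big),\qquad \bm y^k=X_k\bm x^k+\eps\bm\xi^k .
\end{equation}
Here the $\bm\xi^k$ are standard Gaussian vectors, independent of each other and of $(X,\bm\omega)$. The \emph{effective process} of $(f,\eps)$ is
\begin{equation}\label{eq:effective}
x^k=f_k\big((y^l)_{l\in Q_k};\omega\big),\qquad y^k=z^k+\eps\xi^k+\sum_{l\in Q_k}R_{kl}\,x^l ,
\end{equation}
where $z\sim N(0,\Gamma)$, $\xi\sim N(0,I_K)$ and the data $\omega$ of the two sides are independent, and
\begin{align}
\Gamma_{kl}&=\alpha_k\E[x^kx^l]\quad(l\in P_k\cup\{k\}),\qquad \Gamma_{kl}=0\quad(l\in Q_k),\label{eq:Gamma}\\
R_{kl}&=\alpha_k\E[\partial_{z^l}x^k]\quad(l\in Q_k).\label{eq:R}
\end{align}
For Lipschitz $C^1$ functions $f_k$, these equations determine $\Gamma$ and $R$ one step at a time. At $\eps=0$ they are \eqref{eq:dmft}--\eqref{eq:dmft-cov}, with the two Gaussian families merged and indexed by steps.

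The \emph{path} $\pi_i$ of a site $i$ consists of $\omega_i$ and the $i$th coordinates of all the vectors $\bm x^k,\bm y^k$ on its side. Let $\pi$ be the corresponding tuple in \eqref{eq:effective}.

\begin{theorem}\label{thm:noisy}
Assume (A1), (A2) and (A4). Let $\eps>0$, and let the $f_k$ be bounded, Lipschitz and $C^1$. Then, on either side and for every test function $\phi$, we have $\frac1n\sum_i\phi(\pi_i)\to\E\phi(\pi)$ in probability.
\end{theorem}

The noise and the extra assumptions on $f$ are removed by Lipschitz stability in Section~\ref{sec:approx}.

\begin{proposition}\label{prop:reduction}
Theorem~\ref{thm:noisy} implies Theorem~\ref{thm:main}.
\end{proposition}

\subsection{Derivation of the DMFT Equations}\label{sec:derivation}

We work in the setting of Theorem~\ref{thm:noisy}, and constants may depend on $f$ and $\eps$. Using the deterministic coefficients \eqref{eq:R}, define
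\begin{equation}\label{eq:z}
\bm z^k=X_k\bm x^k-\sum_{l\in Q_k}R_{kl}\,\bm x^l .
\end{equation}
Every site then satisfies \eqref{eq:effective} exactly. The task is to show that the coordinates of the $\bm z^k$ have the right Gaussian limit.

\paragraph{Fixing the History.} Let $k$ be a row step; for a column step, transpose $X$ throughout. The \emph{history} before step $k$ is
\[
Y=(\bm\omega,\bm y^1,\dots,\bm y^{k-1}),
\]
where $\bm\omega$ includes the data of both sides. We express everything as a function of the pair $(X,Y)$. By \eqref{eq:orbit}, the inputs $\bm x^1,\dots,\bm x^k$ are functions of $Y$ alone. For $l<k$, the noise $\bm\xi^l=(\bm y^l-X_l\bm x^l)/\eps$ is affine in $X$ when $Y$ is fixed. We write $\partial_{ij}$ for the derivative in $X_{ij}$ \emph{with $Y$ fixed}, so that $\partial_{ij}\bm x^l=0$ for all $l\le k$.

All dependence of the history on $X$ is now in its law. Given $X$, $\bm\omega$ and the earlier outputs, $\bm y^l$ has law $N(X_l\bm x^l,\eps^2I)$. Hence, given $X$ and $\bm\omega$, the density of $(\bm y^1,\dots,\bm y^{k-1})$ is
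\[
p_X(Y)=c\,\exp\Big(-\frac N2\sum_{l<k}\norm{\bm\xi^l(X,Y)}^2\Big),
\]
where $c$ does not depend on $X$. Adding $\delta$ to $X_{ij}$ subtracts $\delta x_j^l/\eps$ from $\xi_i^l$ for $l\in P_k$, subtracts $\delta x_i^l/\eps$ from $\xi_j^l$ for $l\in Q_k$, and changes no other noise coordinate. Writing $E_{ij}$ for the matrix unit, we obtain
\begin{equation}\label{eq:ratio}
\frac{p_{X+\delta E_{ij}}(Y)}{p_X(Y)}=e^{\delta S_{ij}-\delta^2V_{ij}/2},\qquad
S_{ij}=\frac1\eps\sum_{l\in P_k}\xi_i^lx_j^l+\frac1\eps\sum_{l\in Q_k}x_i^l\xi_j^l ,
\end{equation}
where $V_{ij}=\eps^{-2}\big(\sum_{l\in P_k}(x_j^l)^2+\sum_{l\in Q_k}(x_i^l)^2\big)$ is bounded.

\paragraph{Proof Outline.} Integration by parts in $X_{ij}$ should now replace multiplication by $X_{ij}$ with the operator $(\partial_{ij}+S_{ij})/N$. For a vector $\bm a\in\R^d$ determined by $Y$, multiplication by $(X\bm a)_i$ is then replaced with
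\[
\frac1N\sum_ja_j\partial_{ij}\;+\;\sum_{l\in P_k}\frac{\brac{\bm a,\bm x^l}}{\eps}\,\xi_i^l\;+\;\sum_{l\in Q_k}\frac{\brac{\bm a,\bm\xi^l}}{\eps}\,x_i^l .
\]
The first term is the derivative in Stein's equation. For $\bm a=\bm x^k$ the last term is the DMFT memory term, since by induction $\brac{\bm x^k,\bm\xi^l}/\eps\to\alpha_k\E[x^k\xi^l]/\eps=R_{kl}$. The middle term disappears if we first subtract from $\bm x^k$ its projection on the earlier inputs. Section~\ref{sec:main-proof} carries this out.

\subsection{Key Technical Lemma: Integration by Parts}

The replacement above is justified by the following lemma. Its error is small enough to be summed over a row of $X$.

\begin{lemma}\label{lem:ibp}
In the setting of Section~\ref{sec:derivation}, let $H(X,Y)$ be measurable and $C^2$ in $X_{ij}$. Suppose that $\E H^2\le A^2$, and that $|\partial_{ij}H|\le A$ and $|\partial_{ij}^2H|\le A$ everywhere. Then, for all $N$ larger than a constant,
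\[
\Big|\E[X_{ij}H]-\frac1N\E\big[\partial_{ij}H+S_{ij}H\big]\Big|\lesssim AN^{-3/2}.
\]
\end{lemma}

\appendix
\section{Remaining Proofs}\label{app:proofs}

\subsection{Noisy Approximation: Proof of Proposition~\ref{prop:reduction}}\label{sec:approx}

We first show that the effective process is continuous in $(f,\eps)$. The variable $x^k$ depends on $z$ only through $(z^l)_{l\in Q_k}$. By Gaussian integration by parts, \eqref{eq:R} therefore implies
\begin{equation}\label{eq:R-weak}
\sum_{l\in Q_k}R_{kl}\Gamma_{lm}=\alpha_k\E[x^kz^m]\qquad(m\in Q_k).
\end{equation}
This form of the equation, also used in \cite{Ree25}, makes sense without differentiability.

\begin{lemma}\label{lem:continuity}
Let $f$ be Lipschitz.
\begin{enumerate}
\item There is a pair $(\Gamma,R)$ for which the process \eqref{eq:effective} with $\eps=0$ satisfies \eqref{eq:Gamma} and \eqref{eq:R-weak}. All such pairs give the same law to $\pi$.
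\item Let $\eps_r\ge0$ tend to $0$, and let $f^{(r)}\to f$ pointwise, where the $f^{(r)}$ are $C^1$ with a common Lipschitz constant. Then the effective processes of $(f^{(r)},\eps_r)$ satisfy $\E\phi(\pi^{(r)})\to\E\phi(\pi)$ for every test function $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Uniqueness.} Let $(\Gamma,R)$ and $(\Gamma',R')$ be two such pairs. Suppose that the covariances agree before step $k$, and that the two processes, driven by the same variables, agree almost surely before step $k$. Then they have the same $x^k$. By \eqref{eq:Gamma} the covariances agree through step $k$, so we may use the same $z^k$. By \eqref{eq:R-weak}, the numbers $\delta_l=R_{kl}-R'_{kl}$ satisfy $\sum_{l,m\in Q_k}\delta_l\delta_m\Gamma_{lm}=0$. By \eqref{eq:Gamma}, this says that $\E(\sum_l\delta_lx^l)^2=0$. Hence the processes also have the same $y^k$.

\emph{Existence and convergence.} Take any sequence as in part 2; mollification provides one. By induction on $k$, the variables $x^k,y^k$ of the $r$th process are functions of $(\omega,z,\xi)$ whose Lipschitz constants and values at $0$ are bounded in $r$. Indeed, the bound for $x^k$ follows from those for earlier steps. It bounds the coefficients \eqref{eq:Gamma}--\eqref{eq:R} of step $k$, and these give the bound for $y^k$.

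Every subsequence thus has a further subsequence along which $(\Gamma^{(r)},R^{(r)})$ converges, say to $(\Gamma,R)$. Realize $z^{(r)}$ as $(\Gamma^{(r)})^{1/2}\gamma$ with a single standard Gaussian vector $\gamma$. All variables in \eqref{eq:effective} then converge pointwise to those built from $f,\Gamma,R$ with $\eps=0$. They are dominated by $C(1+|\omega|+|\gamma|+|\xi|)\in L^2$. So \eqref{eq:Gamma}, \eqref{eq:R-weak} and $\E\phi(\pi^{(r)})$ pass to the limit. By uniqueness, the limit of $\E\phi(\pi^{(r)})$ does not depend on the subsequence.
\end{proof}

Taking $\eps_r=0$ and mollifying $F_t,G_t$ shows that $\nu_T$ and $\mu_T$ are well defined, and that they are marginals of the laws in part 1. If the derivatives in \eqref{eq:R} exist almost surely without smoothing, then \eqref{eq:R} still implies \eqref{eq:R-weak}, so that reading of the equations gives the same laws.

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
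Let $f_k^\eps$ be obtained by clipping the values of $f_k$ to $[-1/\eps,1/\eps]$ and convolving with the $N(0,\eps^2I)$ density. It is bounded and smooth, its Lipschitz constant is at most that of $f_k$, and $f_k^\eps\to f_k$ pointwise as $\eps\to0$. Run \eqref{eq:orbit} for $(f,0)$ and for $(f^\eps,\eps)$ with the same $X$ and $\bm\omega$, and mark the second orbit with hats. With $\rho_k=\norm{\hat{\bm x}^k-f_k((\hat{\bm y}^l)_{l\in Q_k};\bm\omega)}$, we have
\[
\norm{\bm x^k-\hat{\bm x}^k}\le L\sum_{l\in Q_k}\norm{\bm y^l-\hat{\bm y}^l}+\rho_k,\qquad
\norm{\bm y^k-\hat{\bm y}^k}\le\norm{X}_\op\norm{\bm x^k-\hat{\bm x}^k}+\eps\norm{\bm\xi^k}.
\]
Iterating gives, for Lipschitz $\phi$ and a constant $C$ independent of $N$ and $\eps$,
\begin{equation}\label{eq:stability}
\Big|\frac1n\sum_i\phi(\pi_i)-\frac1n\sum_i\phi(\hat\pi_i)\Big|\le C(1+\norm{X}_\op)^K\sum_{k=1}^K\big(\rho_k+\eps\norm{\bm\xi^k}\big).
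\end{equation}

Let $N\to\infty$ and then $\eps\to0$. By Theorem~\ref{thm:noisy} and Lemma~\ref{lem:continuity}, the average of any test function over the $\hat\pi_i$ tends in probability to its expectation at $\pi$, the effective path of $(f,0)$. This applies to $\phi$. It also applies to $(x^k-f_k((y^l)_{l\in Q_k};\omega))^2$, which vanishes at $\pi$ and has average $\rho_k^2/\alpha_k$. Since $\norm{X}_\op$ and $\norm{\bm\xi^k}$ are bounded in probability (Appendix~\ref{app:subgaussian}), the right side of \eqref{eq:stability} tends to $0$ in probability in this iterated limit. Therefore $\frac1n\sum_i\phi(\pi_i)\to\E\phi(\pi)$ in probability on both sides, which gives Theorem~\ref{thm:main}.
\end{proof}

\subsection{Integration by Parts: Proof of Lemma~\ref{lem:ibp}}

Write $S=S_{ij}$ and $V=V_{ij}$. Let $X_{ij}'$ be a copy of $X_{ij}$ independent of $(X,Y)$, put $\Delta=X_{ij}'-X_{ij}$, and define
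\[
\Phi(\delta)=H(X+\delta E_{ij},Y)\,e^{\delta S-\delta^2V/2}.
\]
By \eqref{eq:ratio}, the weight $e^{\Delta S-\Delta^2V/2}$ changes the conditional law of $Y$ given $(X,X'_{ij})$ into the law of the history generated by the matrix $X+\Delta E_{ij}$. That matrix has the same law as $X$, and its $(i,j)$ entry is $X_{ij}'$. Hence
\[
\E[X_{ij}H]=\E[X_{ij}'\Phi(\Delta)].
\]
Now expand $\Phi$ at $0$. The quantities $\Phi(0)=H$ and $\Phi'(0)=\partial_{ij}H+SH$ are functions of $(X,Y)$. Given $(X,Y)$, the mean of $X_{ij}'$ is $0$ and the mean of $X_{ij}'\Delta$ is $1/N$. Therefore
\begin{equation}\label{eq:taylor}
\Big|\E[X_{ij}H]-\frac1N\E[\partial_{ij}H+SH]\Big|\le\E\Big[|X_{ij}'|\,\Delta^2\sup_{|\delta|\le|\Delta|}|\Phi''(\delta)|\Big].
\end{equation}
Let $W=1+|S|+\sqrt N(|X_{ij}|+|X_{ij}'|)$, so that $|X_{ij}'|$ and $|\Delta|$ are at most $W/\sqrt N$. Write $H_\delta=H(X+\delta E_{ij},Y)$. For $|\delta|\le|\Delta|$ we have $|H_\delta|\le|H|+AW$ and $|S-\delta V|\lesssim W$, so
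\[
|\Phi''(\delta)|=\big|\partial_{ij}^2H_\delta+2(S-\delta V)\partial_{ij}H_\delta+((S-\delta V)^2-V)H_\delta\big|\,e^{\delta S-\delta^2V/2}
\lesssim(A+|H|)\,W^3e^{W^2/\sqrt N}.
\]
The right side of \eqref{eq:taylor} is thus $\lesssim N^{-3/2}\,\E[(A+|H|)W^6e^{W^2/\sqrt N}]$.

Since the $f_l$ are bounded, $|S|$ is at most a constant times a sum of $k-1$ absolute values of standard Gaussians. Together with (A1), this shows that $\E e^{cW^2}\le2$ for some constant $c>0$. So $W^6e^{W^2/\sqrt N}$ is bounded in $L^2$ for large $N$, and Cauchy--Schwarz finishes the proof. \qed

\subsection{Proof of Main Result}\label{sec:main-proof}

It remains to prove Theorem~\ref{thm:noisy}. The \emph{state} $s_i^k$ of site $i$ after step $k$ consists of $\omega_i$ and the pairs $(z_i^l,\xi_i^l)$ for those $l\le k$ whose output $\bm y^l$ lies on the side of $i$. Let $s^k$ be the corresponding tuple in the effective process. By \eqref{eq:z}, the variables $y_i^l$ with $l\le k$ and $x_i^l$ with $l\le k+1$ on that side are Lipschitz functions of $s_i^k$. The same functions give $y^l$ and $x^l$ in terms of $s^k$. The sites on each side are exchangeable, because \eqref{eq:orbit} commutes with permutations of rows and of columns.

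\paragraph{Induction Hypothesis.} We prove the following for $k=0,\dots,K$.
\begin{itemize}
\item[$(\mathrm I_k)$] On each side, $(s_1^k,s_2^k)$ converges in law to a pair of independent copies of $s^k$, and $|s_1^k|^2$ is uniformly integrable in $N$.
\end{itemize}
This implies, for every test function $\phi$,
\begin{equation}\label{eq:lln}
\frac1n\sum_i\phi(s_i^k)\to\E\phi(s^k)\quad\text{in probability}.
\end{equation}
Indeed, for bounded $\phi$, exchangeability and $(\mathrm I_k)$ show that the mean converges and the variance tends to $0$. For general $\phi$, uniform integrability makes the $L^1$ error from clipping $\phi$ at a high level small, uniformly in $N$. Theorem~\ref{thm:noisy} follows from \eqref{eq:lln} at $k=K$.

The base case $(\mathrm I_0)$ holds because the $\omega_i$ are i.i.d.\ with a fixed square-integrable law. Assume $(\mathrm I_{k-1})$. We take $k$ to be a row step, since a column step is identical with $X^\top$ in place of $X$. The column states do not change at step $k$, so only the rows need attention.

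\paragraph{Step 1: Orthogonalization.} In the effective process, choose numbers $c_l$ such that
\[
a=x^k-\sum_{l\in P_k}c_lx^l\quad\text{satisfies}\quad\E[ax^l]=0\ \text{ for all }l\in P_k .
\]
Such numbers exist by orthogonal projection in $L^2$, and they need not be unique. Put $\zeta=z^k-\sum_{l\in P_k}c_lz^l$ and $\tau^2=\alpha_k\E a^2$. By \eqref{eq:Gamma}, $\zeta$ has law $N(0,\tau^2)$ and is uncorrelated with $(z^l)_{l\in P_k}$. It is therefore independent of the row state $s^{k-1}$. Define $\bm a$ and $\bm\zeta$ as the same linear combinations of the vectors $\bm x^l$ and $\bm z^l$.

Let $l\in P_k\cup\{k\}$ and $m\in Q_k$. If $m<l$, then $x^l$ depends on $z^m$ and $\xi^m$ only through $z^m+\eps\xi^m$. Gaussian integration by parts in $\xi^m$ then gives $R_{lm}=\alpha_k\E[x^l\xi^m]/\eps$. If $m>l$, then $\E[x^l\xi^m]=0$ by independence. Substituting into \eqref{eq:z} yields
\begin{equation}\label{eq:zeta}
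\bm\zeta=X\bm a-\sum_{m\in Q_k}r_m\bm x^m,\qquad r_m=\frac{\alpha_k}{\eps}\E[a\xi^m].
\end{equation}
Applying \eqref{eq:lln} to the column states after step $k-1$ gives
\begin{equation}\label{eq:overlaps}
\brac{\bm a,\bm a}\to\tau^2,\qquad \brac{\bm a,\bm x^l}\to0\quad(l\in P_k),\qquad \frac{\brac{\bm a,\bm\xi^m}}{\eps}\to r_m\quad(m\in Q_k)
\end{equation}
in probability. The entries of $\bm a$ and $\bm x^l$ are bounded and $\bm\xi^m$ is Gaussian, so these inner products are bounded in every $L^p$. In particular, \eqref{eq:overlaps} holds in $L^3$.

\paragraph{Step 2: Stein's Equation.} Consider rows $1$ and $2$, and put $U=(s_1^{k-1},s_2^{k-1},\zeta_2)$. The vector $(\zeta_1,U)$ is bounded in $L^2$. For the states this follows from $(\mathrm I_{k-1})$. For $\zeta_1$ and $\zeta_2$ it follows from \eqref{eq:zeta}, since exchangeability gives $\E(X\bm a)_1^2=\E\norm{X\bm a}^2\lesssim\E\norm{X}_\op^2\lesssim1$.

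Let $\Psi=\Psi(\zeta_1,U)$ be a fixed $C^2$ function with bounded first and second derivatives. With $Y$ fixed, its arguments are affine in $X_{1j}$, and the only slopes that can be nonzero are
\[
\partial_{1j}\zeta_1=a_j,\qquad \partial_{1j}z_1^l=x_j^l,\qquad \partial_{1j}\xi_1^l=-x_j^l/\eps\qquad(l\in P_k).
\]
These slopes are bounded, and $a_j$ is a bounded function of $Y$. Lemma~\ref{lem:ibp} therefore applies to the entry $X_{1j}$ and the function $H=a_j\Psi$, with $A\lesssim1$. Summing over $j$ and inserting the formula \eqref{eq:ratio} for $S_{1j}$, we get
\begin{align*}
\E[(X\bm a)_1\Psi]
={}&\E\big[\brac{\bm a,\bm a}\,\partial_{\zeta_1}\Psi\big]
+\sum_{l\in P_k}\E\Big[\brac{\bm a,\bm x^l}\Big(\partial_{z_1^l}\Psi+\frac{\xi_1^l\Psi-\partial_{\xi_1^l}\Psi}{\eps}\Big)\Big]\\
&+\sum_{m\in Q_k}\E\Big[\frac{\brac{\bm a,\bm\xi^m}}{\eps}\,x_1^m\Psi\Big]+O(N^{-1/2}).
\end{align*}
Each inner product here multiplies a factor that is bounded in $L^{3/2}$. By H\"older's inequality, we may replace the inner products with their limits \eqref{eq:overlaps} at a cost of $o(1)$. The sum over $P_k$ vanishes, and the sum over $Q_k$ becomes the term subtracted in \eqref{eq:zeta}. What remains is
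\begin{equation}\label{eq:stein}
\E[\zeta_1\Psi]-\tau^2\,\E[\partial_{\zeta_1}\Psi]\to0 .
\end{equation}

\paragraph{Step 3: Conclusion.} The laws of $(\zeta_1,U)$ are tight. Let $\chi(\lambda,\beta)$ be the characteristic function of a subsequential limit. Apply \eqref{eq:stein} to the real and imaginary parts of $e^{\mathrm i(\lambda\zeta_1+\beta\cdot U)}$. Since $\zeta_1$ is bounded in $L^2$, we may pass to the limit and obtain $\partial_\lambda\chi=-\tau^2\lambda\chi$. Thus
\[
\chi(\lambda,\beta)=e^{-\tau^2\lambda^2/2}\,\chi(0,\beta).
\]
So in the limit, $\zeta_1$ has law $N(0,\tau^2)$ and is independent of $(s_1^{k-1},s_2^{k-1},\zeta_2)$. This includes the case $\tau=0$. By exchangeability, the same holds with rows $1$ and $2$ interchanged. Together with $(\mathrm I_{k-1})$, this shows that $(s_1^{k-1},\zeta_1)$ and $(s_2^{k-1},\zeta_2)$ converge jointly to independent copies of $(s^{k-1},\zeta)$. Taking $\Psi=\zeta_1$ in \eqref{eq:stein} gives $\E\zeta_1^2\to\tau^2=\E\zeta^2$, so $\zeta_1^2$ is uniformly integrable.

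Finally, $z_i^k=\zeta_i+\sum_{l\in P_k}c_lz_i^l$, and $\xi_1^k,\xi_2^k$ are independent standard Gaussians, independent of $(\zeta_1,U)$. This proves $(\mathrm I_k)$, and with it Theorems~\ref{thm:noisy} and~\ref{thm:main}. \qed

\begin{remark}\label{rem:entrywise}
For the original orbit and Lipschitz $\phi$, we also have
\[
\E\phi(\pi_1)\to\E\phi(\pi),\qquad \mathrm{Cov}(\phi(\pi_1),\phi(\pi_2))\to0,
\]
which contains \cite[Theorem 2.2]{DGPZ26}. Indeed, iterating \eqref{eq:orbit} gives $\norm{\bm x^k}+\norm{\bm y^k}\lesssim(1+\norm{X}_\op)^K(1+\norm{\bm\omega})$, where $\norm{\bm\omega}$ is the sum of the norms of the data vectors. The right side is bounded in $L^4$. Hence $\E\phi(\pi_1)^2\lesssim1$, and $\frac1n\sum_i\phi(\pi_i)$ converges in $L^2$. By exchangeability, the mean of this average is $\E\phi(\pi_1)$ and its variance is $\mathrm{Cov}(\phi(\pi_1),\phi(\pi_2))+O(1/n)$.
\end{remark}

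\section{Subgaussian Random Variables}\label{app:subgaussian}

We call $Z$ $\sigma$-subgaussian if $\norm{Z}_{\psi_2}:=\inf\{t>0:\E e^{|Z|^2/t^2}\le2\}$ is at most $\sigma$. The other usual definitions change $\sigma$ by an absolute factor. The proofs above use two standard facts.
\begin{enumerate}
\item The quantity $\norm{\cdot}_{\psi_2}$ is a norm, and it is finite for constants and for Gaussian variables \cite[Section 2.5]{Ver18}.
\item Let $M$ be an $N\times d$ matrix with independent, centered, $\sigma$-subgaussian entries. There is an absolute constant $C$ such that, for every $t>0$, we have $\norm{M}_\op\le C\sigma(\sqrt N+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver18}. Under (A1), it follows that $\sup_N\E\norm{X}_\op^p<\infty$ for every $p\ge1$.
\end{enumerate}

\end{document}
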